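# What Can One Transformer Count at Every Length?

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model uses one set of weights for all context lengths. We study which statistics of the token counts such a model can compute when its vocabulary size $m$ is much larger than its embedding dimension $d$. Our results concern causal softmax transformers of any depth $L$, with arbitrary real weights, unlimited precision and arbitrarily large MLPs. For the frequency of the most frequent token, the least sufficient dimension is $m/L$ up to an additive constant. Below this threshold the counting error grows linearly with the context length. In contrast, the frequency of a query token can be computed exactly in dimension $O(\log^2 m)$. We then classify all analytic additive statistics of the histogram, for transformers with rotary or no positional encoding. An $L$-layer model of width $m^{o(1)}$ computes such a statistic if and only if it is an affine combination of the first $L-1$ moments of the surprisal. Thus Shannon entropy is essentially the only one available to two narrow layers, and each further layer adds exactly one more. The collision probability, like every other nontrivial power sum, has width complexity $m^{\Theta(1/L)}$.

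## 1 Introduction

Counting tokens is among the simplest ways to aggregate a long context, and language models do it poorly. Yehudai et al. (2024) proposed that the cause is the size of the vocabulary. They studied **Query Count** (QC), which asks how often the last token occurs, and **Most Frequent Element** (MFE), which asks for the largest count. When $d\ge m$, one attention head writes the whole histogram into the residual stream and solves both tasks. They argued that counting undergoes a phase transition once $d<m$.

Their communication lower bound for MFE establishes such a threshold for one layer. For deeper models they bound the Lipschitz constant from below by a multiple of $\sqrt n\,m^{1/d}$, where $n$ is the context length. This does not locate a transition at $d=m$: the factor $m^{1/d}$ is bounded once $d\ge\log m$, and the factor $\sqrt n$ comes from outputting an unnormalized count. They left stronger bounds for deep models open.

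If the weights may depend on $n$, there is no such transition, since three layers of polylogarithmic width solve MFE (Section 5.2). A trained model, however, has fixed weights. The histogram solution is valuable because it works for all $n$ at once. We therefore ask which statistics of the histogram a *single* narrow transformer can compute as $n\to\infty$. There are three regimes.

- **Linear width.** MFE requires $Ld\ge m-1$, whatever the number of heads, and $d=\lceil (m-1)/L\rceil+3$ suffices. Below the threshold, correct counting at length $n$ forces the Lipschitz constants, values or exponentiated attention scores to grow like $n^{\Omega(1/L)}$. The proposed phase transition therefore holds for MFE at every depth.
- **Polylogarithmic width.** It does not hold for QC. One layer of width $O(\log^2m)$ with a gated MLP returns the exact frequency at every length. The same width suffices for the entropy with two layers, and for the $k$-th moment of the surprisal with $k+1$ layers.
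- **Polynomial width.** With rotary or no positional encoding, these moments are the only easy cases. Every other analytic statistic of the form $\sum_z g(\text{frequency of }z)$ needs width $m^{\Omega(1/L)}$, and so does the $k$-th moment when $L\le k$. For power sums the exponent $\Theta(1/L)$ is tight.

So the dependence on the vocabulary varies sharply between statistics that look alike. Consider three distances from the histogram to the uniform distribution. At fixed depth $L\ge2$, the Kullback–Leibler divergence costs polylogarithmic width, the $\chi^2$ divergence costs $m^{\Theta(1/L)}$, and total variation costs $\Theta(m/L)$.

## 2 Related Work

Several papers study counting with one attention layer. Behrens et al. (2025) compare counting mechanisms in small models. Shaffy et al. (2026) find how parameter norms must grow with the length over a two-symbol alphabet. Sälzer et al. (2025) show that unmasked transformers recognize all semialgebraic counting properties. Their construction uses one-hot embeddings, so it does not address $d<m$.

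Chen et al. (2024) proved polynomial lower bounds for multi-layer causal transformers of bounded precision on a function composition task, and Ye et al. (2026) extended them to hybrid models. Those bounds allow the weights to depend on $n$, and MFE is easy in that setting. Our proof of Theorem 6.1 shares with theirs the use of blocks that grow toward the past. In our case it is the number of distinct tokens in a block that grows.

For fixed weights, Hahn (2020) showed that one token has influence $O(1/n)$. Related effects were studied by Barbero et al. (2024) and Veličković et al. (2025), and length generalization by Huang et al. (2025). An estimate like Hahn's is the first step in our MFE bound. By itself it cannot produce a threshold in $d$, because the histogram solution satisfies it too. Continuum descriptions of causal attention appear in Castin et al. (2024) and Furuya et al. (2026). We use one to prove lower bounds.

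Our classification is in the spirit of the zero-one law of Braverman and Ostrovsky (2010) for streaming algorithms, but the easy class is different. For example, the second frequency moment can be approximated by a small randomized sketch (Alon et al., 1999), and it is hard here. Our constructions use two classical ideas: writing a partition function as a product of ratios (Jerrum et al., 1986), and writing entropy as an average of sequential log-losses (Dawid, 1984).

## 3 Setting and Problem Setup

**Notation.** Let $\Delta$ be the set of probability vectors on $[m]=\{1,\dots,m\}$, where $m\ge2$. For an input $x\in[m]^n$, the histogram $\mu_i\in\Delta$ lists the token frequencies in $x_1,\dots,x_i$. We write $\mu_x=\mu_n$. Norms are Euclidean unless marked.

### 3.1 Transformers

A transformer has $L$ layers, $H$ heads per layer and states in $\mathbb R^d$. Its *width* is $w=\max\{d,H\}$. It starts from $\mathbf h_i^0=E(x_i)+\mathbf p_i$, where the positional embeddings $\mathbf p_i$ form a bounded sequence, and computes

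$$
\mathbf h_i^\ell=F^\ell\left(\mathbf h_i^{\ell-1}+\sum_{s=1}^H
\frac{\sum_{j\le i}\kappa^{\ell,s}_{i-j}(\mathbf h_i^{\ell-1},\mathbf h_j^{\ell-1})\,V^{\ell,s}(\mathbf h_j^{\ell-1})}
{\sum_{j\le i}\kappa^{\ell,s}_{i-j}(\mathbf h_i^{\ell-1},\mathbf h_j^{\ell-1})}\right).
$$

Each kernel has the form $\kappa_t(\mathbf h,\mathbf h')=\exp\langle Q(\mathbf h),R^tK(\mathbf h')\rangle$. The orthogonal matrix $R$ is the rotary encoding, and may be the identity. The maps $Q,K,V$ are real-analytic, for instance a normalization followed by a matrix. Arithmetic is exact. The output $T(x)$ is the first coordinate of $\mathbf h_n^L$.

The MLP $F^\ell$ is any finite feed-forward network with *piecewise analytic* activations. This means that finitely many closed intervals cover $\mathbb R$, and on each the activation agrees with a function analytic on a neighborhood of that interval. Such networks include ReLU, GELU and gated MLPs, residual connections, and normalization with a positive stabilizing constant.

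We call a transformer *relative* if $\mathbf p_i=0$ for all but finitely many $i$. This covers rotary encoding and no positional encoding, with or without a marked first position.

**Attention rank.** Let $U_\ell\subseteq\mathbb R^d$ be the span of the ranges of all value maps in layer $\ell$. The attention rank is $r=\sum_\ell\dim U_\ell$. Clearly $r\le Ld$.

**Scale.** Let $X_0$ be the set of all input embeddings, and put

$$Y_\ell=X_{\ell-1}+\sum_s\operatorname{conv}V^{\ell,s}(X_{\ell-1}),\qquad X_\ell=F^\ell(Y_\ell).$$

The scale $\Lambda$ is the least number, at least $\max\{m,H\}$, with the following properties for every $\ell$. On $X_{\ell-1}$, the kernels lie in $[1/\Lambda,\Lambda]$, the values have norm at most $\Lambda$, and both are $\Lambda$-Lipschitz. On $Y_\ell$, the MLP is $\Lambda$-Lipschitz. These sets are bounded, so every transformer has finite scale.

### 3.2 Counting Tasks

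A fixed transformer has bounded output, so we ask for frequencies and multiply by $n$ afterwards.

**Query Count.** The target is $\mu_x(x_n)$.

**Most Frequent Element.** The target is $\max_z\mu_x(z)$.

**Additive statistics.** For $g:(0,\infty)\to\mathbb R$, the target is $\varphi_g(\mu_x)$, where

$$\varphi_g(\mu)=\frac1m\sum_{z=1}^m g\big(m\mu(z)\big).$$

The choices $g(u)=u\log u$, $(u-1)^2$ and $|u-1|/2$ give the three distances from the introduction.

Since $g$ may be singular at zero, we keep frequencies away from zero. An input of length $n$ is *$\delta$-spread* if $\mu_i(z)\ge\delta$ for all $z$ and all $i\ge\sqrt n$. A transformer *tracks* $\varphi$ with floor $\delta>0$ if the maximum of $|T(x)-\varphi(\mu_x)|$ over $\delta$-spread inputs of length $n$ tends to zero as $n\to\infty$.

## 4 Query Count

The CountAttend construction of Yehudai et al. suppresses nonmatching tokens with logits of order $\log n$. With fixed logits, these tokens keep a constant share of the attention. We show that their contribution can be cancelled exactly.

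**Lemma 4.1 (Exact lookup).** *Suppose position $i$ holds $\mathbf q_i,\mathbf k_i\in\{\pm1\}^\lambda$ and $\mathbf v_i\in\mathbb R^e$. One layer with $O(\lambda^2)$ heads and dimension $O(\lambda^2+\lambda e)$ computes*

$$\frac1i\sum_{j\le i:\ \mathbf k_j=\mathbf q_i}\mathbf v_j$$

*exactly at every position $i$. Its MLP uses only affine maps and products.*

Weight position $j$ by $(1+\theta)^{a}$, where $a$ is the number of coordinates in which $\mathbf k_j$ agrees with $\mathbf q_i$. The weighted sum is a polynomial in $\theta$, and only exact matches contribute to its leading coefficient. Additional heads recover the softmax denominators. The details are in Appendix A.

A gated MLP multiplies exactly, since $\operatorname{SiLU}(a)\,b-\operatorname{SiLU}(-a)\,b=ab$. Taking $\mathbf q_i=\mathbf k_i$ to be the binary code of $x_i$, and $\mathbf v_i=1$, gives the following.

**Theorem 4.2.** *A one-layer transformer of width $O(\log^2m)$, with a multilayer gated MLP and no positional encoding, outputs $\mu_x(x_n)$ exactly on every input of every length.*

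Non-orthogonal embeddings are therefore not an obstacle to counting in themselves.

## 5 Most Frequent Element

### 5.1 Lower Bound ($L\ge1$)

**Theorem 5.1.** *There is an absolute constant $c$ such that the following holds. If a transformer has attention rank $r\le m-2$, then for every $n\ge\Lambda^{cL}$ some input of length $n$ satisfies*

$$\big|T(x)-\max_z\mu_x(z)\big|\ge\Lambda^{-cL}.$$

*In particular, a fixed transformer with $Ld<m-1$ has counting error $\Omega(n)$. If such a transformer finds the largest count to within $1/2$ on all inputs of length $n$, then $\Lambda\ge n^{1/(cL)}$.*

Consider a long prefix in which all tokens are nearly tied, followed by a suffix of relative length $\varepsilon$. The suffix decides the winner, but it moves each later state by only $O(\varepsilon)$. Interactions within the suffix thus affect the output by $O(\varepsilon^2)$. To first order, the last position receives only $r$ linear measurements of the suffix histogram. If $r\le m-2$, two histograms with different maxima have the same measurements. The proof is in Appendix B.

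### 5.2 Upper Bound: Rank $m-1$ Is Sufficient

**Theorem 5.2.** *For every $L$, there is an $L$-layer, one-head ReLU transformer with $r=m-1$ and $d=\lceil(m-1)/L\rceil+3$ that outputs $\max_z\mu_x(z)$ exactly on every input.*

The construction spreads the histogram solution over the layers. Together, the two theorems put the threshold at attention rank exactly $m-1$.

**Limitations and extensions.** The scale must appear in Theorem 5.1. For a given $n$, let $\mathbf p_i$ encode $i\le n$. A first lookup gives the running count $c_i=i\mu_i(x_i)$. A second lookup flags position $i$ if no earlier position has the same running count. The number of flags is the largest count, and a third layer averages them. This solves MFE at length $n$ with width $O(\log^2(nm))$.

The lower bound uses only that the maximum has a corner in many directions at once. It therefore extends to other statistics with corners.

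**Proposition 5.3.** *Let $g$ be piecewise analytic, with different one-sided derivatives at $u_0>0$. A transformer that tracks $\varphi_g$ with a sufficiently small floor has $r\ge\lfloor m/(1+u_0)\rfloor-1$. If $u_0=1$, then $r\ge m-1$. Dimension $\lceil(m-1)/L\rceil+3$ suffices.*

## 6 Additive Statistics

### 6.1 The Classification

A smooth statistic is linear to first order, so the preceding argument does not apply to it. Define

$$\mathcal E_L=\operatorname{span}\{1,\ u,\ u\log u,\ \dots,\ u\log^{L-1}u\}.$$

For $g\in\mathcal E_L$, the statistic $\varphi_g$ is an affine combination of $M_1,\dots,M_{L-1}$, where

$$M_k(\mu)=\sum_z\mu(z)\log^k\mu(z).$$

Up to sign, these are the moments of the surprisal $-\log\mu(z)$, and $-M_1$ is the entropy.

**Theorem 6.1 (Classification).** *Let $g$ be real-analytic on $(0,\infty)$, and let $L\ge1$.*

*(a) If $g\in\mathcal E_L$, then for every floor, $\varphi_g$ is tracked by an $L$-layer transformer of width $O(L+\log^2m)$ with no positional encoding.*

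*(b) If $g\notin\mathcal E_L$, then every relative $L$-layer transformer that tracks $\varphi_g$ with some floor $\delta<1/m$ has width*

$$w\ge\frac{(m-1)^{1/(2L)}}{\sqrt{5L}}.$$

For part (a), let each position compute how much its token increases $i\,\varphi(\mu_i)$. Uniform attention then averages the increments. For the entropy, the increment is asymptotically $-\log\mu_i(x_i)$, which one lookup supplies. For $M_k$ it also involves $M_{k-1}$, so each moment costs a layer. For the collision probability, the increment involves the collision probability itself, and the recursion never ends.

Part (b) shows that no other narrow mechanism does better. We start from a stationary context, perturb it slightly, and append $L-1$ short *decoy* segments. Each decoy uses few distinct tokens, but looks like the stationary text to all the segments after it. Appending a decoy dilutes the frequencies of the tokens it omits. On the target, this acts as the operator $-u\,\frac{d}{du}$.

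Inside the transformer, once the dilution of the perturbation is factored out, a decoy matters only by reading the perturbation and passing it on. Each such step uses a layer. After $L-1$ decoys, only what was read in the first layer remains, and this lies in one of finitely many small subspaces. That forces $(u\,\frac{d}{du})^{L-1}g'$ to be constant, which means $g\in\mathcal E_L$. Part (a) is proved in Appendix C and part (b) in Appendix D.

The theorem contains an exact depth hierarchy. The moment $M_k$ has polylogarithmic width with $k+1$ layers and needs polynomial width with $k$ layers.

### 6.2 Upper Bound for Power Sums

**Theorem 6.2.** *For every real $\alpha$, every $L$ and every floor, the statistic $\sum_z\mu(z)^\alpha$ is tracked by an $L$-layer transformer of width $O(m^{1/L}\log m+\log^2m)$ with no positional encoding.*

The construction arranges the vocabulary in a tree of depth $L$ and handles one level per layer. For $\alpha\notin\{0,1\}$, the function $u^\alpha$ lies in no $\mathcal E_L$. Hence relative transformers of fixed depth need width $m^{\Theta(1/L)}$ for this power sum. At width $\log^Cm$ with $C>2$, the necessary and sufficient depth is $\Theta(\log m/\log\log m)$.

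### 6.3 The Effect of Absolute Positions

Theorem 6.1(b) needs its restriction to relative encodings.

**Proposition 6.3.** *Let $\mathbf p_i$ be the binary code of $i\bmod m$. For every analytic $g$ and every floor, $\varphi_g$ is tracked by a two-layer transformer of width $O(\log^2m)$.*

A periodic embedding lets positions take turns looking up the tokens of the vocabulary. By Theorem 6.1(b), rotary encoding cannot imitate this. By Theorem 5.1, no bounded positional embedding helps with MFE.

## 7 Conclusions and Future Work

For a causal transformer with fixed weights, the threshold between dimension and vocabulary is exact for MFE at every depth, and absent for QC. Among analytic additive statistics, narrow relative transformers compute precisely the moments of the surprisal, one more with each layer.

Our lower bounds do not cover unmasked attention, sliding windows, recency biases or chain of thought. Theorem 6.1(b) shows that the error does not vanish, but unlike Theorem 5.1 it gives no explicit value for it. The constructions in Section 6 use clipped logarithms, powers and other analytic functions as activations. We make no claims about training.

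Three questions remain. Is polylogarithmic width necessary for QC? Does width $m^{O(1/L)}$ suffice for every analytic $g$? Does the classification extend from additive statistics to all symmetric ones?

## A Proofs from Section 4

All constructions keep $x_i$ in one coordinate, so an MLP can compute any function of the token by piecewise linear interpolation. Unless stated otherwise, heads write into separate zero coordinates, which the MLP then clears.

### A.1 Proof of Lemma 4.1

Let $\chi_c(i,j)=(1+q_{i,c}k_{j,c})/2$ indicate agreement in coordinate $c$. For $\theta\in\{0,1/\lambda,\dots,1\}$ and $0\le c\le\lambda$, put

$$K_{\theta,c}(i,j)=\prod_{c'\le c}\big(1+\theta\chi_{c'}(i,j)\big),\qquad Z_{\theta,c}=\frac1i\sum_{j\le i}K_{\theta,c}(i,j).$$

Up to a constant factor, $K_{\theta,c}$ is the exponential of the bilinear score $\frac12\log(1+\theta)\sum_{c'\le c}q_{i,c'}k_{j,c'}$. Use one head with this score for each pair $(\theta,c)$, and call its output $o_{\theta,c}$.

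For $c<\lambda$, give the head the value $k_{j,c+1}$. Then

$$Z_{\theta,0}=1,\qquad \frac{Z_{\theta,c+1}}{Z_{\theta,c}}=1+\frac\theta2\big(1+q_{i,c+1}\,o_{\theta,c}\big).$$

The MLP multiplies these ratios to obtain $Z_{\theta,\lambda}$. For $c=\lambda$, give the head the value $\mathbf v_j$. Then

$$Z_{\theta,\lambda}\,o_{\theta,\lambda}=\frac1i\sum_{j\le i}\prod_{c\le\lambda}\big(1+\theta\chi_c(i,j)\big)\,\mathbf v_j .$$

This is a polynomial in $\theta$ of degree at most $\lambda$, and its coefficient of $\theta^\lambda$ is the required sum. That coefficient is a fixed linear combination of the $\lambda+1$ computed values. ∎

## B Proofs from Section 5

### B.1 Two Inputs with Nearly Equal Outputs

All implicit constants in this subsection are absolute.

**Lemma B.1.** *Let $\mu\in\Delta$ equal $\beta>0$ on a set $A$ of at least $r+2$ tokens. Let $0<\varepsilon\le1/2$ and $n\ge2/\varepsilon$. There are inputs $x,x'$ of length $n$ and a vector $\xi$ supported on $A$, with $\sum_z\xi_z=0$ and $\max_z\xi_z=\|\xi\|_\infty=\beta$, such that*

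$$\|\mu_x-\mu\|+\|\mu_{x'}-\mu-\varepsilon\xi\|=O(n^{-1/2}),\qquad |T(x)-T(x')|\le\Lambda^{O(L)}\big(\varepsilon^2+n^{-1/2}\big).$$

*If $\delta<(1-\varepsilon)\min_z\mu(z)$ and $n$ is large, both inputs can be taken $\delta$-spread.*

*Proof.* Put $N=n-\lfloor\varepsilon n\rfloor\ge n/2$. Fix the first $N$ tokens, and set $x_n=1$. By causality, the states of the first $N$ positions are fixed.

**Step 1: reference states.** For $i>N$, let $\hat{\mathbf h}^\ell_{i,z}\in X_\ell$ be the state that token $z$ would have at position $i$ if it attended only to the first $N$ positions.

Consider one head at position $i>N$ with current state $\mathbf q$. Let $P(\mathbf q)$ be its output when restricted to the first $N$ positions, and let $NZ(\mathbf q)$ be the corresponding denominator. Then $Z\ge1/\Lambda$, and $P$ and $Z$ are $\Lambda^{O(1)}$-Lipschitz. The true output of the head is

$$P(\mathbf q)+\frac{\sum_{N<j\le i}\kappa_{i-j}(\mathbf q,\mathbf h_j)\big(V(\mathbf h_j)-P(\mathbf q)\big)}{NZ(\mathbf q)+\sum_{N<j\le i}\kappa_{i-j}(\mathbf q,\mathbf h_j)}.\tag{1}$$

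The fraction has norm at most $\Lambda^{O(1)}\varepsilon$. So the errors $e_\ell=\max_{i>N}\|\mathbf h_i^\ell-\hat{\mathbf h}^\ell_{i,x_i}\|$ satisfy $e_0=0$ and $e_\ell\le\Lambda^{O(1)}(e_{\ell-1}+\varepsilon)$. Hence $e_\ell\le\Lambda^{O(L)}\varepsilon$ for every suffix.

**Step 2: the measurements.** Take $i=n$ in (1), in layer $\ell$. In the fraction only, replace $\mathbf q$ by $\hat{\mathbf q}=\hat{\mathbf h}^{\ell-1}_{n,1}$, replace each $\mathbf h_j$ by its reference state, and drop the sum in the denominator. There are at most $\varepsilon n$ terms, and each changes by at most $\Lambda^{O(L)}\varepsilon/N$. Therefore the attention output of layer $\ell$ at position $n$ is within $\Lambda^{O(L)}\varepsilon^2$ of

$$\sum_sP_s(\mathbf h_n^{\ell-1})+\frac1N\sum_{N<j\le n}\mathbf w_j^\ell(x_j),$$

where

$$\mathbf w^\ell_j(z)=\sum_s\frac{\kappa^{\ell,s}_{n-j}(\hat{\mathbf q},\hat{\mathbf h}^{\ell-1}_{j,z})\big(V^{\ell,s}(\hat{\mathbf h}^{\ell-1}_{j,z})-P_s(\hat{\mathbf q})\big)}{Z_s(\hat{\mathbf q})}\in U_\ell .$$

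These vectors have norm at most $\Lambda^{O(1)}$ and do not depend on the suffix. Stack them over $\ell$ into vectors $\mathbf w_j(z)$, which lie in a space of dimension $r$. Put $\mathbf s(x)=\frac1N\sum_{j>N}\mathbf w_j(x_j)$.

For two suffixes, let $d_\ell$ be the distance between their states at position $n$ after layer $\ell$. Then $d_0=0$ and

$$d_\ell\le\Lambda^{O(1)}\big(d_{\ell-1}+\|\mathbf s(x)-\mathbf s(x')\|\big)+\Lambda^{O(L)}\varepsilon^2 .$$

It follows that

$$|T(x)-T(x')|\le\Lambda^{O(L)}\big(\|\mathbf s(x)-\mathbf s(x')\|+\varepsilon^2\big).\tag{2}$$

**Step 3: a collision.** Draw the common prefix independently from $\mu$. Given the prefix, the conditions

$$\sum_z\xi_z=0,\qquad\sum_z\xi_z\sum_{N<j<n}\mathbf w_j(z)=0$$

are at most $r+1$ linear equations. They have a nonzero solution supported on $A$. Rescale it so that $\max_z\xi_z=\|\xi\|_\infty=\beta$. Then $\mu+\xi\in\Delta$.

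Draw the tokens at positions $N<j<n$ independently, from $\mu$ for $x$ and from $\mu+\xi$ for $x'$. Given the prefix, $\mathbf s(x)$ and $\mathbf s(x')$ have equal means and total variance at most $\Lambda^{O(L)}/n$. The two histogram errors have second moments $O(1/n)$. By Markov's inequality and (2), the claimed bounds hold together with probability at least $1/2$.

Finally, by Hoeffding's inequality, $\mu_i\to\mu$ in probability, uniformly over $\sqrt n\le i\le N$. For $i>N$ we have $\mu_i\ge(1-\varepsilon)\mu_N$ coordinatewise. This gives the last claim. ∎

### B.2 Proof of Theorem 5.1

Apply Lemma B.1 with $\mu$ uniform and $A=[m]$. The maxima of $\mu$ and $\mu+\varepsilon\xi$ differ by $\varepsilon/m$. For some absolute $c_0$, the error on one of the two inputs is therefore at least

$$\tfrac12\Big(\varepsilon/m-\Lambda^{c_0L}\big(\varepsilon^2+n^{-1/2}\big)\Big).$$

Take $\varepsilon=\Lambda^{-c_0L}/(2m)$, and recall that $m\le\Lambda$. If $c$ is large enough and $n\ge\Lambda^{cL}$, the error is at least $\varepsilon/(8m)\ge\Lambda^{-cL}$. For such $n$ the count is off by at least one, which gives the last statement. ∎

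### B.3 Proof of Theorem 5.2

Split $[m-1]$ into $L$ groups of size at most $\lceil(m-1)/L\rceil$. Before layer $\ell$, the state holds the token, a running maximum, a running sum, and the token's indicators for group $\ell$.

One uniform head adds the frequencies of this group to the indicator coordinates. The MLP subtracts the indicators, updates the maximum and the sum, and writes the indicators of the next group. The last MLP also compares the maximum with one minus the sum, which is the frequency of token $m$. ∎

### B.4 Proof of Proposition 5.3

Let $\mu$ equal $u_0/m$ on a set $A$ of $\lfloor m/(1+u_0)\rfloor$ tokens, and spread the remaining positive mass evenly over the other tokens. If $u_0=1$, take $A=[m]$. Take any floor below $\frac12\min_z\mu(z)$.

Suppose $r\le|A|-2$, and apply Lemma B.1. Since $\sum_z\xi_z=0$,

$$\varphi_g(\mu+\varepsilon\xi)-\varphi_g(\mu)=\varepsilon\big(g'_+(u_0)-g'_-(u_0)\big)\sum_z\max\{\xi_z,0\}+O(\varepsilon^2).$$

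The sum is at least $u_0/m$, and the remainder is uniform in $\xi$. Fixing a small $\varepsilon$ and letting $n\to\infty$ contradicts tracking.

For the upper bound, accumulate $g(m\mu(z))/m$ in place of the maximum in B.3. ∎

## C Constructions from Section 6

Here implicit constants in error terms may depend on everything except the input, its length and the position. All inputs are $\delta$-spread. Functions of a frequency are clipped outside $[\delta,1]$, which makes them valid activations.

Say that a quantity is *known* if, for some constant $C$, each position $i\ge\sqrt n$ holds it with error $O(\sqrt n\log^Cn/i)$. A statistic that is known is tracked. States are bounded, so locally Lipschitz functions of known quantities are known.

**Lemma C.1.** *Let $\Phi$ be $C^2$ and homogeneous of degree one on $(0,\infty)^m$. If $\partial_{x_i}\Phi(\mu_i)$ is known, then averaging it over positions makes $\Phi(\mu_i)$ known.*

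*Proof.* The count vector $j\mu_j$ increases by one in coordinate $x_j$ at step $j$. By Taylor's theorem and homogeneity, for $j\ge\sqrt n+1$,

$$j\Phi(\mu_j)-(j-1)\Phi(\mu_{j-1})=\partial_{x_j}\Phi(\mu_j)+O(1/j).$$

Sum over these $j\le i$ and divide by $i$. The initial term and the earlier positions contribute $O(\sqrt n/i)$. The errors in the known values contribute $O(\sqrt n\log^{C+1}n/i)$. ∎

For $\mathbf c\in(0,\infty)^m$ and $B\subseteq[m]$, write $c_B=\sum_{z\in B}c_z$ and $|\mathbf c|=c_{[m]}$.

### C.1 Proof of Theorem 6.1(a)

Let $\Phi_k(\mathbf c)=\sum_zc_z\log^k(c_z/|\mathbf c|)$. On $\Delta$ we have $\Phi_k=M_k$ and

$$\partial_z\Phi_k(\mu)=\log^k\mu(z)+k\log^{k-1}\mu(z)-kM_{k-1}(\mu),\qquad M_0=1.$$

Layer 1 computes $\mu_i(x_i)$ by Theorem 4.2. If $M_{k-1}$ is known in layer $k$, that layer's MLP computes $\partial_{x_i}\Phi_k$. By Lemma C.1, one uniform head makes $M_k$ known in layer $k+1$. The last MLP forms the required affine combination. ∎

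### C.2 Proof of Theorem 6.2

Place the tokens at the leaves of a tree of depth $L$ with at most $b=\lceil m^{1/L}\rceil$ children per node. Identify a node with its set of leaves, and put

$$\Phi_B(\mathbf c)=c_B^{1-\alpha}\sum_{z\in B}c_z^\alpha .$$

This function is homogeneous of degree one and depends only on the coordinates in $B$. At a leaf it equals $c_z$. At an internal node,

$$\Phi_B=c_B^{1-\alpha}\sum_{C\text{ child of }B}c_C^{\alpha-1}\,\Phi_C.\tag{3}$$

We maintain that after layer $\ell$, position $i$ knows $\partial_{x_i}\Phi_C(\mu_i)$ for the ancestor $C$ of $x_i$ at height $\ell$. For $\ell=0$, this derivative is $1$.

In layer $\ell+1$, apply Lemma 4.1 with key and query both naming the parent $B$ of $C$. The value has $b$ slots. The slot of $C$ holds $(1,\partial_{x_i}\Phi_C)$, and the other slots are zero. Since $\partial_z\Phi_C=0$ for $z\notin C$, Lemma C.1 shows that the lookup makes the mass of $C$ and the value $\Phi_C(\mu_i)$ known for every child $C$ of $B$.

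Formula (3) and the chain rule now give $\Phi_B(\mu_i)$ and $\partial_{x_i}\Phi_B(\mu_i)$. At the root, $\Phi_B(\mu)$ is the power sum. Each lookup has $\lambda=\lceil\log_2m\rceil$ and $e=2b$. ∎

### C.3 Proof of Proposition 6.3

Put $\tilde g(u)=g(u)-ug'(u)$ and $\Phi(\mathbf c)=|\mathbf c|\,\varphi_g(\mathbf c/|\mathbf c|)$. Then

$$\partial_z\Phi(\mu)=g'(m\mu(z))+\varphi_{\tilde g}(\mu).$$

Let $z_j\in[m]$ be congruent to $j$ modulo $m$. Using two lookups in layer 1, position $j$ computes

$$g'\big(m\mu_j(x_j)\big)+\tilde g\big(m\mu_j(z_j)\big).$$

Over $m$ consecutive positions near $j\ge\sqrt n$, the histogram moves by $O(1/j)$ and $z_j$ visits every token. So the sum of the second terms differs by $O(1/j)$ from the sum of the values $\varphi_{\tilde g}(\mu_j)$. As in Lemma C.1, averaging in layer 2 gives $\varphi_g(\mu_n)+O(n^{-1/2})$. ∎

## D Proof of Theorem 6.1(b)

Let $T$ be a relative transformer that tracks $\varphi_g$ with floor $\delta<1/m$.

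### D.1 The Long-Context Limit

For each head, let $G$ be the compact group generated by its matrix $R$. With Haar probability measure on $G$, put

$$\bar\kappa(\mathbf h,\mathbf h')=\int_G\exp\langle Q(\mathbf h),OK(\mathbf h')\rangle\,dO .$$

This kernel is positive and analytic. Translation by $R$ is uniquely ergodic on $G$. Hence the average of $\kappa_t$ over $J$ consecutive offsets tends to $\bar\kappa$ as $J\to\infty$, uniformly in the first offset and over bounded arguments.

For a probability measure $\rho$ on $\mathbb R^d$, define

$$\operatorname{Att}^\ell(\mathbf h,\rho)=\sum_s\frac{\int\bar\kappa^{\ell,s}(\mathbf h,\cdot)\,V^{\ell,s}\,d\rho}{\int\bar\kappa^{\ell,s}(\mathbf h,\cdot)\,d\rho}.$$

A *schedule* is a map $\tau\mapsto\sigma_\tau\in\Delta$ on $(0,t_*]$ that has finitely many constant pieces and equals some $\mu$ on $(0,1]$. Write $[\mathbf h]$ for the point mass at $\mathbf h$. Set $\mathbf h_z^0(t)=E(z)$ and

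$$\rho^\ell(t)=\frac1t\int_0^t\sum_z\sigma_\tau(z)\,[\mathbf h^{\ell-1}_z(\tau)]\,d\tau,$$

$$\mathbf h_z^\ell(t)=F^\ell\Big(\mathbf h_z^{\ell-1}(t)+\operatorname{Att}^\ell\big(\mathbf h_z^{\ell-1}(t),\rho^\ell(t)\big)\Big).$$

By induction on $\ell$, these states are continuous in $t$ and constant on $(0,1]$. We call the constant values $\bar{\mathbf h}_z^\ell$ the *stationary states*. Let $\bar\sigma(t)=\frac1t\int_0^t\sigma_\tau\,d\tau$.

**Lemma D.1.** *If all coordinates of $\bar\sigma(t)$ exceed $\delta$ for all $t$, then the first coordinate of $\mathbf h_1^L(t_*)$ equals $\varphi_g(\bar\sigma(t_*))$.*

*Proof.* Put $N=n/t_*$. Draw $x_i$ from $\sigma_{i/N}$ independently for $i<n$, and set $x_n=1$. We show by induction on $\ell$ that, for every $\alpha>0$, the state at position $i$ differs from $\mathbf h^\ell_{x_i}(i/N)$ by $o(1)$ in probability, uniformly over $i\ge\alpha N$. For $\ell=0$ this holds because $T$ is relative.

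For the inductive step, divide the numerator and denominator of a head by $N$. Positions before $\alpha'N$ contribute $O(\alpha')$, for any $\alpha'>0$. So the inductive hypothesis lets us replace all states by their limits. The numerator becomes

$$\frac1N\sum_{j\le i}\kappa_{i-j}\big(\mathbf h_z^{\ell-1}(i/N),\mathbf h^{\ell-1}_{x_j}(j/N)\big)\,V\big(\mathbf h_{x_j}^{\ell-1}(j/N)\big),$$

evaluated at $z=x_i$. For fixed $i$ and $z$, the summands are bounded and independent. Hoeffding's inequality and a union bound over $(i,z)$ replace the sum by its expectation.

Divide time into short intervals on which the schedule is constant and the states are nearly constant. On each interval, the kernels average to $\bar\kappa$. So the expectation converges uniformly to the corresponding integral. The same holds for the denominator, which is bounded below. Continuity of $F^\ell$ completes the induction.

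By Hoeffding's inequality again, the input is $\delta$-spread with probability tending to one, and $\mu_x\to\bar\sigma(t_*)$ in probability. The claim follows from tracking. ∎

### D.2 The Decoys

Fix $\mu\in\Delta$ with all coordinates above $\delta$. For a token $y$, layer $\ell$ and head $s$, let $Z_s$ and $\mathbf o_s$ be the stationary denominator and output of that head. Attach to $(y,\ell)$ the following functions of $\mathbf h$:

$$\bar\kappa^{\ell,s}(\bar{\mathbf h}_y^{\ell-1},\mathbf h)\quad\text{and}\quad\bar\kappa^{\ell,s}(\bar{\mathbf h}_y^{\ell-1},\mathbf h)\,V^{\ell,s}(\mathbf h)\qquad(s\in[H]),\tag{4}$$

$$\sum_s\frac{V^{\ell,s}(\mathbf h)-\mathbf o_s}{Z_s}\,\nabla_1\bar\kappa^{\ell,s}(\bar{\mathbf h}_y^{\ell-1},\mathbf h)^{\top}.\tag{5}$$

Here $\nabla_1$ is the gradient in the first argument. Evaluate these at $\mathbf h=\bar{\mathbf h}_z^{\ell-1}$. Over all layers, this gives

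$$M=L\big(H(d+1)+d^2\big)$$

real functions of $z\in[m]$. Say that $\nu\in\Delta$ *imitates $\mu$ for $y$* if they have the same expectations under $\nu$ and $\mu$. This property is preserved by convex combinations.

Suppose $\nu$ imitates $\mu$ for $y$, and consider $\operatorname{Att}^\ell$ at the state $\bar{\mathbf h}_y^{\ell-1}$ and the measure $\sum_z\nu(z)[\bar{\mathbf h}_z^{\ell-1}]$. By the quotient rule, the following do not depend on $\nu$:

- its value;
- its Jacobian $B_y^\ell$ in the state, which is the expectation of (5);
- its derivative in the measure, which is integration of

$$\psi_y^\ell(\mathbf h)=\sum_s\bar\kappa^{\ell,s}(\bar{\mathbf h}_y^{\ell-1},\mathbf h)\,\frac{V^{\ell,s}(\mathbf h)-\mathbf o_s}{Z_s}.$$

Set $S_L=\{1\}$. For $j=L-1,\dots,1$, choose a distribution $\nu_j$ that imitates $\mu$ for every $y\in S_{j+1}\cup\dots\cup S_L$, and let $S_j$ be its support. By Carathéodory's theorem, we can arrange that

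$$|S_j|\le M\,|S_{j+1}\cup\dots\cup S_L|+1.$$

Thus $S=S_1\cup\dots\cup S_L$ has at most $(M+2)^{L-1}$ elements.

Let $W_S\subseteq\mathbb R^m$ be spanned by the all-ones vector, the standard basis vectors of the tokens in $S$, and the coordinates of (4) for $\ell=1$ and $y\in S$, viewed as functions of $z$. Then

$$\dim W_S\le|S|\big(H(d+1)+1\big)+1\le(M+2)^L.\tag{6}$$

Since $\bar{\mathbf h}_z^0=E(z)$, *the space $W_S$ depends on $\mu$ only through the set $S$*.

### D.3 An Analytic Identity

Take any $\nu_0\in\Delta$ and small positive numbers $a=(a_0,\dots,a_{L-1})$. Put $t_{-1}=1$ and $t_j=(1+a_j)t_{j-1}$. Use the schedule that equals $\mu$ on $(0,1]$ and $\nu_j$ on *segment $j$*, the interval $(t_{j-1},t_j]$. Let $\mu(a)=\bar\sigma(t_{L-1})$.

Write $\rho_j^\ell=\rho^\ell(t_j)$, and let $\mathbf h_{j,z}^\ell(b)$ be the state of token $z$ at time $t_{j-1}(1+b)$. The measure at that time is

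$$\frac1{1+b}\left(\rho_{j-1}^\ell+b\int_0^1\sum_z\nu_j(z)\,\big[\mathbf h_{j,z}^{\ell-1}(\theta b)\big]\,d\theta\right).\tag{7}$$

We regard the final token as a segment $L$ that is evaluated only at $b=0$.

We first remove the breakpoints of the activations. In the stationary regime, each activation unit receives some input $\bar p$ on each token. Near $\bar p$, the activation is given by one analytic function on the left and one on the right, and these agree at $\bar p$. A *pattern* $\pi$ chooses one of the two for every unit, token and segment. There are finitely many patterns.

Replace the activations by those of $\pi$. By induction on $j$ and $\ell$, formula (7) then defines states that are analytic in $(a_0,\dots,a_{j-1},b)$ near the origin, where they equal the stationary states. Let $Y_\pi(a)$ be the resulting output. We work in a box around the origin that is small enough for all patterns and for the hypothesis of Lemma D.1.

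**Lemma D.2.** *For every $\nu_0$ there is a pattern $\pi$ such that $Y_\pi(a)=\varphi_g(\mu(a))$ near the origin.*

*Proof.* Suppose $a_0,\dots,a_{j-1}$ are fixed and a pattern reproduces the true states before segment $j$. Go through the units of segment $j$ in order of evaluation, finishing a layer for all tokens before starting the next.

For small $b\ge0$, the input of the next unit is an analytic function of $b$. It therefore stays weakly on one side of $\bar p$ for small $b\ge0$, and we choose that side. Thus the pattern extends to segment $j$ for all sufficiently small $a_j$. For the final token, choose the sides on which its inputs lie.

Call a set of positive parameter vectors *thick* if there are arbitrarily small $a_0$, for each of which there are arbitrarily small $a_1$, and so on, such that $a$ lies in the set. We have shown that the vectors for which some pattern is correct form a thick set. If a finite union is thick, then so is one of its members, by the pigeonhole principle applied from the last coordinate to the first. So a single pattern $\pi$ is correct on a thick set.

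By Lemma D.1, the analytic function $Y_\pi(a)-\varphi_g(\mu(a))$ vanishes on this set. Applying the one-variable identity theorem to $a_{L-1}$, then to $a_{L-2}$, and so on, shows that it vanishes identically. ∎

Put $P_j=\prod_{i=1}^j(1+a_i)$, with $P_0=1$. We multiply the identity by $P_{L-1}$ and compare the Taylor coefficients of $a_0a_1\cdots a_{L-1}$ on its two sides.

### D.4 The Coefficient of the Transformer

**Lemma D.3.** *For each pattern $\pi$ there is $\mathbf w_\pi\in W_S$, independent of $\nu_0$, such that the coefficient of $a_0\cdots a_{L-1}$ in $P_{L-1}Y_\pi$ is $\langle\mathbf w_\pi,\nu_0-\mu\rangle$.*

*Proof.* We may work modulo the ideal generated by $a_0^2,\dots,a_{L-1}^2$, since analytic operations preserve such congruences. When $b=a_j$, the integral in (7) carries a factor $a_j$, so we may replace $\theta a_j$ by zero inside it. It therefore suffices to study the system

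$$(1+a_j)\rho_j^\ell=\rho_{j-1}^\ell+a_j\sum_z\nu_j(z)\,[\mathbf h_{j,z}^{\ell-1}],$$

$$\mathbf h_{j,z}^\ell=F_{j,z}^\ell\Big(\mathbf h_{j,z}^{\ell-1}+\operatorname{Att}^\ell\big(\mathbf h_{j,z}^{\ell-1},\rho_{j-1}^\ell\big)\Big),$$

where $F^\ell_{j,z}$ is the analytic MLP selected by $\pi$. In this system $\mathbf h_{0,z}^\ell=\bar{\mathbf h}_z^\ell$ for every $z$.

First set $a_0=0$. We claim that $\mathbf h_{j,y}^\ell=\bar{\mathbf h}_y^\ell$ for all $j\ge1$ and $y\in S_j$, whatever $a_1,\dots,a_{L-1}$ are. By induction on $j$, the measure $\rho_{j-1}^\ell$ is supported on stationary states, and its weights are a convex combination of $\mu,\nu_1,\dots,\nu_{j-1}$. This combination imitates $\mu$ for $y$. Induction on $\ell$ now gives the claim.

Next differentiate in $a_0$ at zero. For a smooth function $f$, and for $j\ge1$ and $y\in S_j$ in the second formula, put

$$\eta_j^\ell(f)=P_j\,\partial_{a_0}\!\int f\,d\rho_j^\ell,\qquad \mathbf v_{j,y}^\ell=P_{j-1}\,\partial_{a_0}\mathbf h_{j,y}^\ell .$$

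Let $J_{j,y}^\ell$ be the Jacobian of $F_{j,y}^\ell$ at its stationary input. We have $\mathbf v_{j,y}^0=0$, and the three facts in D.2 give

$$\eta_0^\ell(f)=\sum_z\big(\nu_0(z)-\mu(z)\big)f(\bar{\mathbf h}_z^{\ell-1}),\tag{8}$$

$$\eta_j^\ell(f)=\eta_{j-1}^\ell(f)+a_j\sum_{y\in S_j}\nu_j(y)\,Df(\bar{\mathbf h}_y^{\ell-1})\,\mathbf v_{j,y}^{\ell-1},\tag{9}$$

$$\mathbf v_{j,y}^\ell=J_{j,y}^\ell\Big((I+B_y^\ell)\,\mathbf v_{j,y}^{\ell-1}+\eta_{j-1}^\ell(\psi_y^\ell)\Big).\tag{10}$$

None of $J$, $B$ and $\psi$ depends on $a$ or on $\nu_0$. This is where the choice of decoys is used.

We show by induction on $\ell$ that $\mathbf v_{j,y}^\ell$ is a polynomial of degree at most $\ell-1$ in $a_1,\dots,a_{L-1}$, and that its coefficients of degree $\ell-1$ are fixed linear functions of the vectors $\eta_0^1(\psi_{y'}^1)$ with $y'\in S$.

For $\ell=1$, equation (9) gives $\eta_j^1=\eta_0^1$, and (10) gives the claim. Let $\ell\ge2$. By (9), $\eta_j^\ell(f)$ has degree at most $\ell-1$. The term (8) has degree zero, so the part of degree $\ell-1$ comes only from the top-degree parts of the vectors $\mathbf v^{\ell-1}$. In (10), the first summand has degree at most $\ell-2$. This completes the induction.

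The required coefficient is that of $a_1\cdots a_{L-1}$ in the first coordinate of $\mathbf v_{L,1}^L$. This monomial has degree $L-1$, so its coefficient is a fixed linear function of the vectors $\eta_0^1(\psi_y^1)$ with $y\in S$. Each coordinate of $z\mapsto\psi_y^1(E(z))$ lies in $W_S$, and (8) finishes the proof. ∎

### D.5 The Coefficient of the Target

At $a_0=0$ we have $P_{L-1}\,\partial_{a_0}\mu(a)=\nu_0-\mu$. Therefore

$$P_{L-1}\,\partial_{a_0}\varphi_g(\mu(a))=\sum_z\big(\nu_0(z)-\mu(z)\big)\,g'\big(m\,\mu(a)(z)\big).$$

The coefficient of $a_1\cdots a_{L-1}$ in this expression is $\langle\Gamma,\nu_0-\mu\rangle$, for a vector $\Gamma$ that does not depend on $\nu_0$.

If $z\notin S$, no decoy contains $z$, so $\mu(a)(z)=\mu(z)/P_{L-1}$ at $a_0=0$. Each derivative $\partial_{a_j}$ at zero then acts on $g'$ as $-u\,\frac d{du}$. Hence

$$\Gamma_z=\gamma\big(m\mu(z)\big)\quad\text{for }z\notin S,\qquad\text{where }\gamma=\Big(-u\frac d{du}\Big)^{L-1}g'.$$

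By Lemmas D.2 and D.3, every $\nu_0\in\Delta$ satisfies $\langle\Gamma-\mathbf w_\pi,\nu_0-\mu\rangle=0$ for some pattern $\pi$. A simplex is not covered by finitely many proper affine subspaces, so one pattern works for all $\nu_0$. For that pattern, $\Gamma-\mathbf w_\pi$ is a multiple of the all-ones vector. Since $W_S$ contains that vector and the basis vectors of $S$, we conclude that

$$\big(\gamma(m\mu(z))\big)_{z\in[m]}\in W_S.\tag{11}$$

This holds for every $\mu$ with coordinates above $\delta$, for some set $S$ satisfying (6).

Now suppose $g\notin\mathcal E_L$. Then $g'$ is not a polynomial of degree at most $L-1$ in $\log u$, so the analytic function $\gamma$ is not constant. The zeros of $\gamma'$ are isolated. Hence there is a nonempty open subset of $\Delta$ on which all coordinates exceed $\delta$ and $\gamma'(m\mu(z))\ne0$ for every $z$.

On this set, the left side of (11) is a map of rank $m-1$ everywhere. The preimage of a subspace of dimension at most $m-2$ is therefore closed and nowhere dense. There are only finitely many spaces $W_S$, and their preimages cover the set. So one of them has dimension at least $m-1$. By (6),

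$$m-1\le(M+2)^L\le(5Lw^2)^L,$$

which is the claimed bound. ∎
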